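\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\GG}{\mathbb G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\rst}{\rho_{\mathrm{st}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

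\begin{document}

\title[Minimax rates under symmetry in sparse FDA]{Where does symmetry stop helping? Minimax rates and thresholds for invariant covariances in sparse functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62G05; secondary 62R10, 62C20}
\keywords{sparse functional data, group symmetry, positive definiteness, minimax rates, phase transition, adaptation}

\begin{abstract}
A covariance of smoothness $\beta$ on the circle, invariant under the rotations of order $q$, is to be estimated from $n$ curves with about $m$ noisy observations each. Nemb\'e obtained the sparse--dense threshold $n^{1/(2\beta)}q^{-1/2}\vee n^{1/(4\beta)}$ for a group-averaged smoother and left open a polynomial gap to the lower bounds. We determine the minimax risk up to constants, uniformly in $n$, $m$ and $q$. The optimal threshold falls first like $q^{-1}$, then like $q^{-1/2}$, and stops at $n^{1/(4\beta+2)}$. The earlier thresholds are barriers for linear smoothers only. More generally, we find the minimax risk for every closed group of translations of a torus of any dimension. It is explicit in the successive minima of the annihilator lattice, and it carries a logarithm at one critical codimension. A single estimator attains all these rates without knowing the group, the smoothness or the design density, and the design need not be invariant.
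\end{abstract}

\maketitle

\section{Introduction}

Suppose that each of $n$ independent curves is observed with noise at about $m$ random times. If $m$ is large, the covariance can be estimated with squared error of order $1/n$, as if whole curves were available. For a covariance of smoothness $\beta$, bivariate smoothing reaches this rate once $m\gtrsim n^{1/(2\beta)}$ \cite{ZW}.

Nemb\'e \cite{N1} asked how much a symmetry lowers this threshold. For a covariance on the circle that is invariant under the rotations of order $q$, and for $\beta\le2$, Theorems~4.3 and~5.1 of that paper give the group-averaged smoother the risk
\begin{equation}\label{eq:old}
 n^{-1}+(nm^2q)^{-\frac{\beta}{\beta+1}}+(nm^2)^{-\frac{2\beta}{2\beta+1}} .
\end{equation}
The best lower bound there is $n^{-1}+(nm^2)^{-(2\beta+1)/(2\beta+2)}$. Closing the gap, and deciding whether the floor $n^{1/(4\beta)}$ implied by \eqref{eq:old} binds every estimator, are left open \cite[Remark~6.3 and \S6.4]{N1}. We settle both questions.

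\subsubsection*{Three results}
First, for every $\beta>0$ the minimax risk on the circle is of order
\begin{equation}\label{eq:circle}
 n^{-1}+(nmq)^{-\frac{2\beta}{2\beta+1}}
 +(nm^2q)^{-\frac{2\beta(\beta+1)}{2\beta^2+4\beta+1}}
 +(nm^2)^{-\frac{2\beta+1}{2\beta+2}} ,
\end{equation}
uniformly in $n$, $m$ and $q$. The threshold is therefore
\begin{equation}\label{eq:threshold}
 m^*(q)=\max\Bigl\{n^{\frac1{2\beta}}q^{-1},\
 n^{\frac{2\beta+1}{4\beta(\beta+1)}}q^{-1/2},\ n^{\frac1{4\beta+2}}\Bigr\}.
\end{equation}
This is of smaller order than the threshold of \cite{N1} whenever $n$ and $q$ tend to infinity. A small group divides the required number of observations per curve by $q$, and a large one takes it polynomially below $n^{1/(4\beta)}$.

Second, \eqref{eq:circle} is the case $d=1$ of a formula valid uniformly over all closed subgroups of the $d$-dimensional torus (Theorem~\ref{thm:main}). This covers fields that are stationary in some directions and periodically correlated in others. The exponent of the risk changes form when the codimension of the group crosses $\beta d/(\beta+d)$. At that value a logarithmic factor is unavoidable.

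Third, ignorance of the group costs only a constant. One estimator achieves the best sum of minimax risk and symmetry defect over all closed subgroups, nested or not, and it also adapts to $\beta$ (Theorem~\ref{thm:adapt}).

\subsubsection*{Symmetry and positivity}
In Fourier coordinates, invariance splits the covariance matrix into blocks, one for each coset of a lattice. Positivity and H\"older smoothness together bound the trace of each frequency band, and all blocks share this one budget. The noise that competes with a trace bound is measured in operator norm, so it is governed by the size of a single block. Group averaging uses the splitting but not the budget. Least squares over invariant positive kernels uses both.

\subsubsection*{Related work}
The closest work is \cite{N1}. We reuse its stationary lower-bound family, which turns out to be sharp for the full rotation group. Its companion \cite{N2} gives risk identities for group averaging and claims no minimax rates. Without symmetry, Yan and Yao \cite{YY} prove that $n^{-1}+(nm^2)^{-\beta/(\beta+1)}$ is minimax over classes defined by $L^2$ approximation. These are larger than H\"older classes and do not give the trace bound above, so there is no conflict with \eqref{eq:circle}. Tensor-product classes are treated in \cite{CY10,GS}, and the transition for the mean in \cite{CY11}. Invariance is exploited for covariance matrices in \cite{SC} and for regression in \cite{TJ,STJJ}.

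Several ingredients are borrowed. The link between smoothness and tail sums of nonnegative Fourier coefficients is classical \cite{Boas}. So are the failure of linear estimators on $\ell^1$ balls \cite{DJ} and the use of trace duality in matrix estimation \cite{RT}. Positivity serves as a regulariser in \cite{SLH}, and penalised least squares over positive kernels is applied to functional data in \cite{WZ}. Producing uniformly small polynomials from \v Sid\'ak's inequality follows Gluskin \cite{Gl}, and the volume form of Fano's inequality is that of \cite{DW}.

\subsubsection*{Organisation and scope}
Section~\ref{sec:frame} gives the model and the main theorem. Section~\ref{sec:fluct} contains the central stochastic estimate. Upper and lower bounds follow in Sections~\ref{sec:upper} and~\ref{sec:lower}, and thresholds in Section~\ref{sec:phase}. Section~\ref{sec:adapt} treats an unknown group, Section~\ref{sec:linear} linear smoothers, and Section~\ref{sec:disc} the remaining questions. Two deterministic lemmas are proved in the appendix.

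\section{Framework}\label{sec:frame}

\subsection{Sampling model}
Let $E=\RR^d/\ZZ^d$. We observe the locations $T_{ia}$ and the values
\[
 Y_{ia}=X_i(T_{ia})+\varepsilon_{ia},\qquad 1\le i\le n,\quad 1\le a\le N_i .
\]
The $X_i$ are centred, jointly measurable fields with continuous covariance $C$. The locations have density $f$, and the errors are centred with variance $\sigma^2$. Fields, locations, errors and counts form four independent i.i.d.\ families.

We write $|\cdot|$ for the maximum norm, $\norm\cdot$ for $L^2$, Euclidean and Frobenius norms, and $\norm\cdot_{S_p}$ for Schatten norms. A \emph{dyadic} number is one of $1,2,4,\dots$, and sums over $J$ run over dyadic values. With $e_j(t)=e^{2\pi\mathrm ij\cdot t}$, a kernel is expanded as $F(s,t)=\sum_{j,k\in\ZZ^d}F_{jk}e_j(s)\overline{e_k(t)}$. It has \emph{degree at most $K$} if $F_{jk}=0$ unless $|j|,|k|\le K$. Let $\mathcal E_K(F)$ be the uniform distance from $F$ to such kernels, and put
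\[
 \norm F_{(\beta)}=\max\Bigl\{\norm F_\infty,\ \sup_{K\text{ dyadic}}K^\beta\mathcal E_K(F)\Bigr\}.
\]
This is the H\"older--Zygmund norm. By the theorems of Jackson and Bernstein, it is at most a constant times the H\"older norm $\norm F_{C^\beta}$, and the two are equivalent when $\beta$ is not an integer.

\begin{assumption}\label{ass}
For fixed positive constants $\beta,R,f_0,f_1,\kappa$ and $c_0\le1$, and for $m\ge2$:
\begin{enumerate}[label=(A\arabic*)]
\item $\norm C_{(\beta)}\le R$;
\item $f_0\le f\le f_1$;
\item $\EE N_i^2\le m^2/c_0$ and $\PP(N_i\ge\max\{2,c_0m\})\ge c_0$;
\item $\norm{X_i(t)}_{L^p(\PP)}$ and $\norm{\varepsilon_{ia}}_{L^p(\PP)}$ are at most $\kappa\sqrt p$ for all $t$ and all $p\ge1$.
\end{enumerate}
\end{assumption}

The assumptions of \cite{N1} imply these. For (A3), apply the Paley--Zygmund inequality to $N_i(N_i-1)$. We require neither a Gaussian field nor an invariant design. Constants in $\lesssim$ and $\asymp$ may depend on $d$ and on fixed parameters, but never on $n$, $m$ or the group.

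\subsection{Groups and lattices}
Let $G$ be a closed subgroup of $E$, with annihilator $\Lambda=\{k\in\ZZ^d:e_k=1\text{ on }G\}$. A kernel is \emph{invariant} if $F(s+g,t+g)=F(s,t)$ for all $g\in G$. Equivalently, $F_{jk}=0$ unless $j-k\in\Lambda$. Averaging over $G$ is the orthogonal projection $\Pi_G$ onto invariant kernels, and $A_G=\norm{C-\Pi_GC}^2$ is the symmetry defect.

For $1\le r\le\rank\Lambda$, let $q_r$ be the least number such that $[-q_r,q_r]^d$ contains $r$ linearly independent points of $\Lambda$. Put $Q_r=q_1\cdots q_r$ and $Q_0=1$. For the rotations of order $q$ of the circle, $\Lambda=q\ZZ$ and $Q_1=q$. For $G=E$, $\Lambda=\{0\}$; on the circle we call this case $q=\infty$.

Fix a law of the counts satisfying (A3), and let
\[
 \cR_G(n,m)=\inf_{\widehat C}\,\sup\,\EE\norm{\widehat C-C}^2,
\]
the supremum being over all models that satisfy Assumption~\ref{ass} and have an invariant covariance. Set $r_*=\beta d/(\beta+d)$ and
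\[
 \psi_r(x)=\begin{cases}
 x^{-(2\beta+d)/(2\beta+2d+r)},& r<r_*,\\
 x^{-(\beta+d)/(\beta+2d)}\log x,& r=r_*,\\
 x^{-2\beta/(2\beta+r+r_*)},& r>r_*.
 \end{cases}
\]

\begin{theorem}[Minimax risk under a translation group]\label{thm:main}
Uniformly in $n\ge1$, $m\ge2$ and the closed subgroup $G$,
\begin{equation}\label{eq:main}
 \cR_G(n,m)\asymp\frac1n+\sum_{r=0}^{\rank\Lambda}
 \Bigl\{(nmQ_r)^{-\frac{2\beta}{2\beta+r}}+\psi_r(nm^2Q_r)\Bigr\}.
\end{equation}
The lower bound already holds for Gaussian fields, Gaussian errors with a fixed known $\sigma\in(0,\kappa]$, and any one known design density. If $d=1$, or if $\beta$ is not an integer, the theorem also holds with $\norm C_{C^\beta}\le R$ in place of \textup{(A1)}.
\end{theorem}

For $d=1$ we have $0<r_*<1$, and \eqref{eq:main} becomes \eqref{eq:circle}. The last two sentences of the theorem show that \eqref{eq:circle} is the minimax rate over the class of \cite[\S6.1]{N1} itself.

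\subsection{The risk as a series}
Both halves of the proof pass through one series. Put
\[
 \nu(J)=\#(\Lambda\cap[-J,J]^d),\qquad s_J=\frac{\nu(J)}{nm^2},\qquad
 w_J=s_J\min\bigl\{J,(J^\beta s_J)^{-\frac1{\beta+2d}}\bigr\}^d,
\]
\begin{equation}\label{eq:rho}
 \rho_G=\frac1n+\sum_J\min\Bigl\{J^{-2\beta},\ \frac{\nu(J)}{nm}+w_J\Bigr\}.
\end{equation}
Write $\rst=\psi_0(nm^2)=(nm^2)^{-(2\beta+d)/(2\beta+2d)}$. A sum of two terms exceeds their geometric mean, so
\begin{equation}\label{eq:slack}
 n^{-1}+\rst\ge(nm)^{-1}(nm^2)^{d/(4\beta+4d)} .
\end{equation}

\begin{lemma}[Value of the series]\label{lem:series}
The quantity $\rho_G$ has the order of the right side of \eqref{eq:main}. In particular $\rho_G\ge\rho_E\asymp n^{-1}+\rst$.
\end{lemma}

\begin{proof}
We have
\[
 \nu(J)\asymp\prod_r(1+J/q_r)\asymp\max_{0\le r\le\rank\Lambda}J^r/Q_r .
\]
The upper estimate follows from Henk's bound $\nu(J)\le2^{d-1}\prod_r\lfloor1+2J/q_r\rfloor$ \cite{Henk}, applied in the span of $\Lambda$. For the lower one, take independent $k_r\in\Lambda$ with $|k_r|=q_r$ and count the integer combinations $\sum z_rk_r$ with $|z_r|\le J/(dq_r)$.

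The summand in \eqref{eq:rho} is comparable to $\min\{J^{-2\beta},\nu(J)/(nm)\}+\min\{J^{-2\beta},w_J\}$. Both parts are nondecreasing in $\nu(J)$, and multiplying $\nu(J)$ by $c\ge1$ multiplies them by at most $c$. We may therefore substitute each $J^r/Q_r$ for $\nu(J)$ and add over $r$.

For $r\ge1$ the first part sums to order $(nmQ_r)^{-2\beta/(2\beta+r)}$. For $r=0$ it sums to order $\log(nm)/(nm)$, which is absorbed by $n^{-1}+\rst$ in view of \eqref{eq:slack}.

For the second part put $x=nm^2Q_r\ge4$, $J_1=x^{1/(2\beta+2d+r)}$ and $J_2=x^{1/(2\beta+r+r_*)}$. The summand equals
\[
 J^{d+r}/x\quad(J\le J_1),\qquad
 (J^{r-r_*}/x)^{\frac{\beta+d}{\beta+2d}}\quad(J_1\le J\le J_2),\qquad
 J^{-2\beta}\quad(J\ge J_2).
\]
The sum has the order of the value at $J_1$ if $r<r_*$, and at $J_2$ if $r>r_*$. If $r=r_*$ the middle terms are equal, giving a factor $1+\log(J_2/J_1)\asymp\log x$. In each case we obtain $\psi_r(x)$.
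\end{proof}

\begin{remark}[Reduction to equal counts]\label{rem:counts}
For upper bounds we may assume $N_i\equiv m$. Indeed, put $m'=\lceil\max\{2,c_0m\}\rceil$ and $n'=\lceil c_0n/2\rceil$. Keep $m'$ observations from each of the first $n'$ subjects that have so many. By Chebyshev's inequality there are enough such subjects except with probability $O(1/n)$. On the exceptional event return $0$, with loss at most $R^2$. The counts are independent of the other variables, and passing to $(n',m')$ changes $\rho_G$ by a bounded factor. We make this reduction in Sections~\ref{sec:fluct}, \ref{sec:upper} and~\ref{sec:adapt}.
\end{remark}

\section{Fluctuations over invariant positive kernels}\label{sec:fluct}

Let $\cK_G^\beta(K,B)$ be the set of real, symmetric, positive semidefinite, invariant kernels of degree at most $K$ with $\norm F_{(\beta)}\le B$. It is convex, compact and finite-dimensional. Define
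\[
 \GG_Y(F)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{a\ne b}
 \bigl\{Y_{ia}Y_{ib}F(T_{ia},T_{ib})-\EE\,Y_{ia}Y_{ib}F(T_{ia},T_{ib})\bigr\}.
\]
Let $\GG_1$ be the same process with every $Y_{ia}$ replaced by $1$.

\begin{proposition}[Fluctuation bound]\label{prop:fluct}
Fix $B,\eta>0$ and assume \textup{(A2)} and \textup{(A4)}. For dyadic $K$ and $\GG\in\{\GG_Y,\GG_1\}$,
\[
 \EE\sup_{F,F'\in\cK_G^\beta(K,B)}\bigl\{\GG(F-F')-\eta\norm{F-F'}^2\bigr\}
 \lesssim\frac1n+\frac{\nu(K)}{nm}+\sum_{J\le K}w_J .
\]
\end{proposition}

The proof occupies this section. It does not use that $X_i$ is centred, so $\GG_1$ is the special case $X_i\equiv1$, $\varepsilon_{ia}=0$.

\subsection{Three components of the noise}
Let $\ell=\lfloor m/2\rfloor$. The mean over $a\ne b$ is an average of means over $(a,b)\in\mathsf A\times\mathsf B$, where $\mathsf A,\mathsf B$ are disjoint sets of $\ell$ indices. The supremum is convex in the process, and all these splits have the same law. So it suffices to treat one split.

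Define vectors indexed by $|j|\le K$:
\[
 x_{ij}=\int X_ie_jf,\qquad
 u_{ij}=\frac1\ell\sum_{a\in\mathsf A}Y_{ia}e_j(T_{ia})-x_{ij},\qquad
 v_{ij}=\frac1\ell\sum_{b\in\mathsf B}Y_{ib}e_j(T_{ib})-x_{ij}.
\]
Given $X_i$, the vectors $u_i$ and $v_i$ are independent, centred and identically distributed. We drop $i$ for a generic subject. The variable $M_p=\EE(|Y|^p\mid X)$ satisfies $\EE M_p^2\lesssim1$ for each fixed $p$. By Bessel's inequality and the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{eq:mom}
 \norm x^2\le f_1M_2,\qquad \EE(|u_j|^p\mid X)\lesssim m^{-p/2}M_p\quad(p\ge2).
\end{equation}

At an invariant kernel $\Delta$ of degree at most $K$, the split process equals $[\Delta,W^0+W^1+W^2]$. Here $[\Delta,W]=\sum_{j,k}\Delta_{jk}W_{jk}$, and $W^0,W^1,W^2$ are the matrices
\[
 \frac1n\sum_i(x_ix_i^*-\EE xx^*),\qquad
 \frac1n\sum_i(x_iv_i^*+u_ix_i^*),\qquad
 \frac1n\sum_iu_iv_i^*
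\]
with all entries outside $\{j-k\in\Lambda\}$ set to zero. Each is an average of independent centred matrices. A row or column retains at most $2^d\nu(K)$ entries, by Lemma~\ref{lem:lattice}(i). Hence \eqref{eq:mom} gives
\begin{equation}\label{eq:W01}
 \EE\norm{W^0}^2\lesssim\frac1n,\qquad \EE\norm{W^1}^2\lesssim\frac{\nu(K)}{nm}.
\end{equation}

\subsection{The degenerate component}
Let $I_1=\{|j|\le1\}$ and $I_J=\{J/2<|j|\le J\}$ for dyadic $J\ge2$. A subscript $[J,L]$ denotes restriction of a matrix to $I_J\times I_L$.

We use the noncommutative Rosenthal inequality \cite{JX}; see also \cite[\S7]{MJ}, combined with Hermitian dilation. For independent centred random matrices $Z_i$ and $p\in\{8,12,\dots\}$ it states that
\[
 \EE\Bigl\|\sum_iZ_i\Bigr\|_{S_p}^p\le C_p\Bigl\{
 \tr\Bigl[\Bigl(\sum_i\EE Z_iZ_i^*\Bigr)^{p/2}\Bigr]
 +\tr\Bigl[\Bigl(\sum_i\EE Z_i^*Z_i\Bigr)^{p/2}\Bigr]
 +\sum_i\EE\norm{Z_i}_{S_p}^p\Bigr\},
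\]
where $C_p$ does not depend on the dimensions.

\begin{lemma}[Moments of a block]\label{lem:block}
For such $p$ and dyadic $L\le J\le K$,
\[
 \EE\norm{W^2_{[J,L]}}^2\lesssim L^ds_J,\qquad
 \EE\norm{W^2_{[J,L]}}_{S_p}^p\lesssim
 L^d\Bigl\{s_J^{p/2}+\Bigl(\frac{\nu(J)}{nm}\Bigr)^{p-1}\Bigr\}.
\]
\end{lemma}

\begin{proof}
There are $O(L^d\nu(J))$ retained entries, each of variance $O(1/(nm^2))$. This gives the first bound.

The matrix is a direct sum of submatrices $I\times I'$, one for each coset of $\Lambda$ that meets both shells. Their sizes satisfy $1\le r,r'\le2^d\nu(J)$, and the column counts $r'$ add up to at most $(3L)^d$. Fix one submatrix and put $Z=u_Iv_{I'}^*/n$.

For a unit vector $z\in\mathbb C^I$, the function $g=\sum_j\bar z_je_j$ has $\norm g=1$, and
\[
 \EE(|z^*u_I|^2\mid X)\le\ell^{-1}\int(X^2+\sigma^2)|g|^2f .
\]
Conditional independence, \eqref{eq:mom} and (A4) now yield
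\[
 z^*\EE(ZZ^*)z\lesssim\frac{r'}{n^2m^2}\int\EE\bigl[M_2(X(t)^2+\sigma^2)\bigr]|g(t)|^2\,dt
 \lesssim\frac{r'}{n^2m^2}.
\]
In the same way $\EE Z^*Z$ has operator norm $O(r/(n^2m^2))$. Jensen's inequality and \eqref{eq:mom} give $\EE(\norm{u_I}^p\mid X)\lesssim(r/m)^{p/2}M_p$, and likewise for $v_{I'}$. Since $Z$ has rank at most one, $\EE\norm Z_{S_p}^p\lesssim(rr')^{p/2}(nm)^{-p}$. The Rosenthal bound for the submatrix is therefore of order at most
\[
 \frac{r(r')^{p/2}+r'r^{p/2}}{(nm^2)^{p/2}}+\frac{n(rr')^{p/2}}{(nm)^p}
 \lesssim r'\Bigl\{s_J^{p/2}+\Bigl(\frac{\nu(J)}{nm}\Bigr)^{p-1}\Bigr\}.
\]
The $p$th powers of Schatten norms add over a direct sum, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
Write $\Delta=F-F'$. Half of the penalty handles $W^0+W^1$, because $|[\Delta,W]|-\frac\eta2\norm\Delta^2\le\norm W^2/(2\eta)$ and \eqref{eq:W01} applies. It remains to bound the sum over dyadic $J,L\le K$ of
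\[
 \Theta_{JL}=\EE\sup_\Delta\Bigl\{\bigl|[\Delta_{[J,L]},W^2_{[J,L]}]\bigr|-\tfrac\eta2\norm{\Delta_{[J,L]}}^2\Bigr\}.
\]
By symmetry we may take $L\le J$. The same inequality gives $\Theta_{JL}\lesssim L^ds_J$.

For a second bound, Lemma~\ref{lem:kernel}(ii) gives $\norm{\Delta_{[J,L]}}_{S_1}\lesssim(JL)^{-\beta/2}$. Split the singular values of $W^2_{[J,L]}$ at a deterministic level $\tau>0$. The lower part has operator norm at most $\tau$. The upper part has squared Frobenius norm at most $\tau^{2-p}\norm{W^2_{[J,L]}}_{S_p}^p$. Thus
\[
 \Theta_{JL}\lesssim\tau(JL)^{-\beta/2}+\tau^{2-p}\,\EE\norm{W^2_{[J,L]}}_{S_p}^p .
\]
Put $\theta=1/(p-1)$ and $\gamma=\beta(1-\theta)/2$, and fix $p$ so large that $\gamma>d\theta$. Optimising in $\tau$, applying Lemma~\ref{lem:block} and combining with the first bound, we get
\[
 \Theta_{JL}\lesssim\min\bigl\{L^ds_J,\ J^{-\gamma}L^{d\theta-\gamma}s_J^{(1+\theta)/2}\bigr\}
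 +J^{-\gamma}L^{d\theta-\gamma}\frac{\nu(J)}{nm}.
\]
The last terms add up to $O(\nu(K)/(nm))$. Inside the minimum, the first entry is an increasing power of $L$ and the second is a decreasing one. They agree at $L=(J^\beta s_J)^{-1/(\beta+2d)}$. The sum of the minimum over dyadic $L\le J$ is therefore $O(w_J)$.
\end{proof}

\section{Rates at a fixed symmetry group}\label{sec:upper}

We minimise the contrast
\[
 \mathcal L_n(F)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{a\ne b}\bigl(Y_{ia}Y_{ib}-F(T_{ia},T_{ib})\bigr)^2,
\]
which does not involve $f$. Minimisers are always chosen measurably.

\begin{lemma}[Basic inequality]\label{lem:basic}
Let $\widehat F,F^*$ be bounded by $B$, with $\mathcal L_n(\widehat F)\le\mathcal L_n(F^*)$. Put $\Delta=\widehat F-F^*$ and $\Delta'=(F^*)^2-\widehat F^2$, squares being pointwise. For some $\eta>0$ depending only on $f_0$ and $B$,
\[
 \norm{\widehat F-C}^2\lesssim\norm{F^*-C}^2
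 +\bigl(\GG_Y(\Delta)-\eta\norm\Delta^2\bigr)_+
 +\bigl(\GG_1(\Delta')-\eta\norm{\Delta'}^2\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Up to a term free of $F$, the contrast equals $\iint(F-C)^2f\otimes f+\GG_1(F^2)-2\GG_Y(F)$. Hence
\[
 f_0^2\norm{\widehat F-C}^2\le f_1^2\norm{F^*-C}^2+2\GG_Y(\Delta)+\GG_1(\Delta').
\]
Add and subtract $2\eta\norm\Delta^2+\eta\norm{\Delta'}^2$. As $\norm{\Delta'}\le2B\norm\Delta$, this quantity is at most $\eta(4+8B^2)(\norm{\widehat F-C}^2+\norm{F^*-C}^2)$. Take $\eta=f_0^2/(8+16B^2)$.
\end{proof}

Let $K_G$ be the largest dyadic $K\ge2$ with $(2K)^{-2\beta}>\rho_G$, and let $K_G=2$ if there is none. Then $K_G\le2n^{1/(2\beta)}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $B\ge9^dR$. Let $\widehat C$ minimise $\mathcal L_n$ over a closed set $\mathcal F$ with
\[
 \cK_G^\beta(K_G,9^dR)\subset\mathcal F\subset\cK_G^\beta(K_G,B).
\]
Under Assumption~\ref{ass}, whether or not $C$ is invariant, $\EE\norm{\widehat C-C}^2\lesssim\rho_G+A_G$.
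\end{theorem}

\begin{proof}
The loss is bounded, so we may suppose $\rho_G<4^{-2\beta}$. Write $K=K_G$. By maximality, $K^{-2\beta}\lesssim\rho_G$. For $J\le2K$ we have $J^{-2\beta}>\rho_G$, so the $J$th minimum in \eqref{eq:rho} equals its second entry. Therefore
\[
 \frac1n+\sum_{J\le2K}\Bigl(\frac{\nu(J)}{nm}+w_J\Bigr)\le\rho_G .
\]
Lemma~\ref{lem:kernel}(i) provides $F^*\in\mathcal F$ with $\norm{F^*-C}^2\lesssim K^{-2\beta}+A_G$. Apply Lemma~\ref{lem:basic}. The kernel $\Delta$ is a difference of two members of $\cK_G^\beta(K,B)$. By Lemma~\ref{lem:kernel}(iii), $\Delta'$ is a difference of two members of $\cK_G^\beta(2K,3\cdot2^\beta B^2)$. Proposition~\ref{prop:fluct} bounds the expectations of both positive parts by $O(\rho_G)$.
\end{proof}

\begin{remark}[Why the design may be rough]
The square of a smooth invariant covariance is again a smooth invariant covariance. The random design term $\GG_1(F^2)$ is therefore controlled by the same estimate as the noise. No estimate of $f$ and no inversion of a Gram matrix is needed.
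\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

In this section the fields and errors are Gaussian, $\sigma\in(0,\kappa]$ and $f$ are fixed, and the counts satisfy (A3). Every family below has $\norm{C_\omega}_{(\beta)}\lesssim\delta$, where $\delta$ is a small constant. For $\delta$ small enough this gives (A1) and (A4).

\subsection{A Gaussian prior restricted to slabs}
A \emph{slab} is a set $\{\omega\in\RR^D:|z\cdot\omega|\le1\}$ with $\norm z\le1$.

\begin{lemma}[Reduction to an information bound]\label{lem:fano}
Let $\Omega\subset\RR^D$ be an intersection of at most $AD$ slabs, and let $\mu$ be the standard Gaussian law conditioned on $\Omega$. Let $C_\omega$, $\omega\in\Omega$, be admissible invariant covariances depending polynomially on $\omega$. Suppose that $D$ distinct Fourier coefficients of $C_\omega$ have the form $c_i+t_i\omega_i$, $1\le i\le D$, with $|t_i|\ge t$.
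\begin{enumerate}[label=\textup{(\roman*)}]
\item If the mutual information between $\omega\sim\mu$ and the data is at most $D$, then $\cR_G\ge c_At^2D$, where $c_A>0$ depends only on $A$.
\item This information bound holds if $\norm{\partial C_\omega/\partial\omega_i}_\infty^2\le2c_0\sigma^4/(nm^2)$ for all $i$ and all $\omega\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \v Sid\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\Omega$ has measure at least $(2/3)^{AD}$. By volume, a ball of radius $c\sqrt D$ has Gaussian measure at most $(c\sqrt e)^D$. Choose $c=c(A)$ so that every such ball has $\mu$-measure at most $e^{-4D}$.

An estimator $\widehat C$ defines $\widehat\omega$ through the $D$ coefficients, and $\norm{\widehat C-C_\omega}\ge t\norm{\widehat\omega-\omega}$. Let $p_0$ be the probability that $\norm{\widehat\omega-\omega}\le c\sqrt D$. Under the product of the marginal laws this event has probability at most $e^{-4D}$. Data processing gives $D\ge4Dp_0-\log2$. Hence $p_0\le1/2$, and the Bayes risk is at least $c^2t^2D/2$.

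(ii) The mutual information is at most the average Kullback--Leibler divergence to any fixed law. Use the Gaussian model with covariance $\bar C=\int C_\omega\,d\mu$. For matrices $\Sigma,\Sigma'\succeq\sigma^2I$, the symmetrised divergence of the centred normal laws is
\[
 \tfrac12\tr\bigl[\Sigma^{-1}(\Sigma'-\Sigma)(\Sigma')^{-1}(\Sigma'-\Sigma)\bigr]
 \le\norm{\Sigma-\Sigma'}^2/(2\sigma^4).
\]
Conditioning on counts and locations bounds the information by
\[
 \frac{n\,\EE N_1^2}{2\sigma^4}\,\sup_{s,s'}\Var_\mu C_\omega(s,s').
\]
A standard Gaussian law conditioned on a convex set satisfies $\Var_\mu\phi\le\int\norm{\nabla\phi}^2d\mu$ \cite{BL}. The hypothesis and (A3) thus bound the display by $D$.
\end{proof}

\subsection{Stationary and rank-one families}
Put $h=(nm^2)^{-1/2}$. When $\nu(J)>1$, Lemma~\ref{lem:lattice}(ii) provides a set $\Gamma_J\subset\Lambda$ of $\nu(J)$ frequencies, with norms in $[3J,6J]$ and with $\Gamma_J\cap(-\Gamma_J)=\emptyset$.

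\begin{proposition}[Three simple families]\label{prop:simple}
We have $\cR_G\gtrsim n^{-1}+\rst+\Sigma_1$, where
\[
 \Sigma_1=\sum_{J:\,\nu(J)>1}\min\{J^{-2\beta},\nu(J)/(nm)\}.
\]
\end{proposition}

\begin{proof}
\emph{Constant fields.} Take $C_\omega\equiv\delta(1+\omega/(2\sqrt n))$ with $|\omega|\le1$. Even with fully observed fields, the divergence from $\omega=0$ is at most $1/8$. Lemma~\ref{lem:fano}(i) with $D=1$ gives the term $n^{-1}$.

\emph{Stationary fields.} We adapt the family of \cite[Theorem~6.4]{N1}. With $L=\lfloor h^{-1/(\beta+d)}\rfloor$ and $|\omega_l|\le1$, let
\[
 C_\omega(s,t)=\delta h\sum_{l\in\{1,\dots,L\}^d}(1+\omega_l)\cos(2\pi l\cdot(s-t)).
\]
This covariance has degree at most $L$ and is bounded by $2\delta L^{-\beta}$. Its derivatives in $\omega$ are bounded by $\delta h$, and its $(l,l)$ coefficient is $\delta h(1+\omega_l)/2$. Lemma~\ref{lem:fano} gives $\cR_G\gtrsim h^2L^d\asymp\rst$.

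\emph{Rank-one fields.} Fix $J$ with $\nu(J)>1$, and let $b^2$ be the $J$th term of $\Sigma_1$. Put
\[
 g(t)=\nu(J)^{-1/2}\sum_{k\in\Gamma_J}\omega_k\cos(2\pi k\cdot t),\qquad
 X_i=\sqrt\delta\,\xi_i(1+bg),
\]
with $\xi_i$ standard normal. Impose $|g|\le1$ on the net of Lemma~\ref{lem:lattice}(iii). These are $O(\nu(J))$ slabs, and they force $\norm g_\infty\le2$. So $C_\omega-\delta$ has degree at most $6J$ and is bounded by $8\delta J^{-\beta}$. The $(0,k)$ coefficient of $C_\omega$ is $\delta b\,\omega_k/(2\sqrt{\nu(J)})$. If the $\xi_i$ are revealed, the model is a Gaussian regression. Its divergence from $\omega=0$ is at most $2\delta b^2n\EE N_1/\sigma^2\lesssim\delta\nu(J)$. Lemma~\ref{lem:fano}(i) gives $\cR_G\gtrsim b^2$.

Finally, $\nu$ is nondecreasing and $\nu(8J)\ge3\nu(J)$ whenever $\nu(J)>1$. The terms of $\Sigma_1$ therefore first grow and then decay geometrically, and $\Sigma_1$ has the order of its largest term.
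\end{proof}

\subsection{Modulated harmonics at many scales}
The remaining part of $\rho_G$ needs many off-diagonal parameters. We start from a stationary field and multiply each of its harmonics by its own invariant function. Positivity and invariance then hold automatically. Put
\[
 \lambda_J=\min\bigl\{J,\ (J^\beta s_J)^{-1/(\beta+2d)},\ (J^{2\beta}s_J)^{-1/d}\bigr\},
\]
so that $\min\{J^{-2\beta},w_J\}=\lambda_J^ds_J$.

\begin{proposition}[The multiscale family]\label{prop:multi}
We have $\cR_G\gtrsim\Sigma_2$, where $\Sigma_2$ is the sum of $\lambda_J^ds_J$ over all $J$ with $\nu(J)>1$ and $\lambda_J\ge1$.
\end{proposition}

\begin{proof}
\emph{Construction.} There are finitely many such $J$, and we may assume there is one. Split them by the parity of $\log_2J$, and let $\cJ$ be a class carrying at least half of $\Sigma_2$. For $J\in\cJ$ put
\[
 L_J=\lfloor\lambda_J\rfloor,\qquad a_J^2=\sqrt{s_J}\,(J/L_J)^{\beta/2},\qquad b_J^2=\sqrt{s_J}\,(L_J/J)^{\beta/2}.
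\]
Then $a_Jb_J=h\sqrt{\nu(J)}$, and the definition of $\lambda_J$ gives
\begin{equation}\label{eq:ab}
 b_J\le a_J,\qquad a_J^2L_J^d\le L_J^{-\beta},\qquad
 b_J^2L_J^d\le J^{-\beta},\qquad a_Jb_JL_J^{d/2}\le J^{-\beta}.
\end{equation}
Let $l$ range over $\{0,\dots,L_J-1\}^d$ and define
\begin{gather*}
 g_{Jl}(t)=\nu(J)^{-1/2}\sum_{k\in\Gamma_J}\omega_{Jlk}\cos(2\pi k\cdot t),\\
 C_\omega(s,t)=\delta\sum_{J\in\cJ}\sum_l\cos(2\pi l\cdot(s-t))\,
 \bigl(a_J+b_Jg_{Jl}(s)\bigr)\bigl(a_J+b_Jg_{Jl}(t)\bigr).
\end{gather*}
Each summand is a product of two invariant covariances, so $C_\omega$ is an invariant covariance. The number of parameters is $D=\sum_{J\in\cJ}L_J^d\nu(J)$.

\emph{Slabs.} For each $J$ take two nets from Lemma~\ref{lem:lattice}(iii). The first is for $\Lambda$ at scale $J$ and has $O(\nu(J))$ points $t$. The second is for $\ZZ^d$ at scale $L_J$ and has $O(L_J^d)$ points $u$. On these nets impose
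\[
 |g_{Jl}(t)|\le1\ \text{ for all }l,\qquad
 \Bigl|L_J^{-d/2}\sum_l\cos(2\pi l\cdot u)g_{Jl}(t)\Bigr|\le1 .
\]
Each of these linear forms in $\omega$ has a coefficient vector of norm at most one. So they define $O(D)$ slabs, with intersection $\Omega$. On $\Omega$, the two left sides are at most $2$ and $4$ for all $u,t\in E$.

\emph{Smoothness.} Write $C_\omega=\delta\sum_J(\Phi_J+H_J)$, where $\Phi_J=a_J^2\sum_l\cos(2\pi l\cdot(s-t))$ and $H_J$ collects the terms containing some $g_{Jl}$. By \eqref{eq:ab}, on $\Omega$,
\[
 \norm{\Phi_J}_\infty\le L_J^{-\beta},\qquad
 \norm{H_J}_\infty\le8a_Jb_JL_J^{d/2}+4b_J^2L_J^d\le12J^{-\beta}.
\]
The degrees are at most $L_J$ and $7J$. Since $s_J$ is nondecreasing, each of the three sequences in the definition of $\lambda_J$ is monotone, with consecutive ratios bounded away from one. Every interval $[2^i,2^{i+1})$ therefore contains $L_J$ for only $O(1)$ indices $J$. It follows that $\norm{C_\omega}_\infty\lesssim\delta$ and
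\[
 \mathcal E_K(C_\omega)\le\delta\sum_{J:\,L_J>K}L_J^{-\beta}+12\delta\sum_{J:\,7J>K}J^{-\beta}\lesssim\delta K^{-\beta}.
\]

\emph{Separation.} Consider the coefficient $(l,l+k)$ of $C_\omega$, with $l$ as above and $k\in\Gamma_J$. The $\Phi_{J'}$ are diagonal and do not contribute. The coefficients of $H_{J'}$ vanish unless the larger of the two frequency norms lies in $(2J',7J')$. These intervals are disjoint for $J'\in\cJ$, so only $H_J$ contributes.

Within $H_J$, a term with a factor $g_{Jl'}(s)$ has row frequency of norm above $2J>|l|$. The other terms have row frequency $\pm l'$, which equals $l$ only if $l'=l$. Since $-k\notin\Gamma_J$, the coefficient is $\delta h\,\omega_{Jlk}/4$ if $l\ne0$ and $\delta h\,\omega_{J0k}/2$ if $l=0$.

\emph{Information.} On $\Omega$ we have $|a_J+b_Jg_{Jl}|\le3a_J$. Hence
\[
 \norm{\partial C_\omega/\partial\omega_{Jlk}}_\infty\le6\delta a_Jb_J\nu(J)^{-1/2}=6\delta h .
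\]
For small $\delta$, Lemma~\ref{lem:fano} gives $\cR_G\gtrsim h^2D=\sum_{J\in\cJ}L_J^ds_J\gtrsim\Sigma_2$.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives $\cR_G\lesssim\rho_G$. For the converse, the terms of \eqref{eq:rho} with $\nu(J)=1$ also occur in $\rho_E$, so they sum to $O(n^{-1}+\rst)$. Every other term is at most the $J$th term of $\Sigma_1$ plus $\lambda_J^ds_J$. If $\lambda_J<1$, then $\lambda_J^ds_J\le\min\{J^{-2\beta},s_J\}$, which is again at most the $J$th term of $\Sigma_1$. Thus
\[
 \rho_G\lesssim n^{-1}+\rst+\Sigma_1+\Sigma_2\lesssim\cR_G
\]
by Propositions~\ref{prop:simple} and~\ref{prop:multi}. Lemma~\ref{lem:series} now gives \eqref{eq:main}.

For the norm $\norm\cdot_{C^\beta}$, only the lower bound with $d=1$ and integer $\beta$ needs an argument. By Bernstein's inequality, a kernel of degree at most $K$, with $K\ge1$, has $\norm F_{C^\beta}\lesssim K^\beta\norm F_\infty$. So the families of Proposition~\ref{prop:simple} lie in the H\"older ball. So does the family of Proposition~\ref{prop:multi} when $\cJ$ is a single scale. On the circle, $\nu(J)>1$ implies $\nu(J)\asymp J/q$. The computation in Lemma~\ref{lem:series}, with $r=1>r_*$, then shows that $\Sigma_2$ has the order of its largest term. A single scale therefore suffices.
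\end{proof}

\section{The phase diagram and the floor}\label{sec:phase}

\begin{corollary}[Optimal thresholds]\label{cor:threshold}
On the circle, along any sequence of triples $(n,m,q)$, the minimax risk is $O(1/n)$ if and only if $m\gtrsim m^*(q)$, with $m^*(q)$ as in \eqref{eq:threshold}. On the $d$-torus, $m\gtrsim n^{d/(4\beta+2d)}$ is necessary for the rate $1/n$ under every $G$, and sufficient under $G=E$.
\end{corollary}

\begin{proof}
Let $m_1,m_2,m_3$ be the three entries of \eqref{eq:threshold}. Multiplying \eqref{eq:circle} by $n$ gives
\[
 1+(m_1/m)^{\frac{2\beta}{2\beta+1}}+(m_2/m)^{\frac{4\beta(\beta+1)}{2\beta^2+4\beta+1}}+(m_3/m)^{\frac{2\beta+1}{\beta+1}} .
\]
For the torus, use $\cR_G\ge\cR_E\asymp n^{-1}+\rst$ and $n\rst=(n^{d/(4\beta+2d)}/m)^{(2\beta+d)/(\beta+d)}$.
\end{proof}

The three branches of $m^*(q)$ meet at
\[
 q_-=n^{\frac1{2\beta(\beta+1)}},\qquad q_+=n^{\frac{2\beta^2+2\beta+1}{2\beta(\beta+1)(2\beta+1)}} .
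\]
Table~\ref{tab} shows the case $\beta=2$, for which the threshold of \cite{N1} is $n^{1/4}q^{-1/2}\vee n^{1/8}$.

\begin{table}[ht]
\centering
\caption{The optimal threshold on the circle for $\beta=2$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Group order & $m^*(q)$ & Hardest family\\
\midrule
$q\le n^{1/12}$ & $n^{1/4}q^{-1}$ & rank one\\
$n^{1/12}\le q\le n^{13/60}$ & $n^{5/24}q^{-1/2}$ & modulated harmonics\\
$q\ge n^{13/60}$ & $n^{1/10}$ & stationary\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The critical codimension]
The rank of $\Lambda$ is the codimension of $G$. When it equals $r_*$, a logarithmic number of scales are equally hard. For example, take $d=3$, $\beta=3/2$ and a field stationary in two coordinates. Then $r_*=1$, and the minimax risk over the H\"older ball is of order
\[
 n^{-1}+(nm)^{-3/4}+(nm^2)^{-3/5}\log(nm^2).
\]
\end{remark}

\section{Learning the group from the data}\label{sec:adapt}

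\subsection{The procedure}
Fix $0<\beta_0\le\beta_1$. We may suppose $n\ge2$, since the zero estimator suffices for bounded $n$. Split the subjects into two nearly equal halves. On the first half, compute one least squares estimator over each distinct set $\cK_G^{\beta'}(K,9^dR)$. Here $G$ runs over all closed subgroups, $K$ over dyadic values in $[2,2n^{1/(2\beta_0)}]$, and $\beta'$ over the points $\beta_0+i/\log n\le\beta_1$ with $i=0,1,\dots$. Let $\widetilde C$ be the candidate with the smallest contrast on the second half.

The number $M$ of candidates is at most polynomial in $n$. Indeed, the constraint set depends on $G$ only through the lattice generated by $\Lambda\cap[-2K,2K]^d$. A lattice spanned by vectors of norm at most $2K$ has a basis of norm at most $2dK$ \cite[Ch.~V, Lemma~8]{Cas}. So there are $O(K^{d^2})$ such lattices.

\subsection{An oracle inequality}

\begin{theorem}[Adaptation to the group and the smoothness]\label{thm:adapt}
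Under Assumption~\ref{ass} with any $\beta\in[\beta_0,\beta_1]$,
\[
 \EE\norm{\widetilde C-C}^2\lesssim\inf_G\bigl\{\cR_G(n,m)+\norm{C-\Pi_GC}^2\bigr\},
\]
the infimum being over all closed subgroups of $E$.
\end{theorem}

A direct union bound would cost $(\log M)/n$, which is too much in the dense regime. The next lemma avoids this by treating the fluctuation of whole fields once for all candidates.

\begin{lemma}[A finite list of kernels]\label{lem:finite}
Fix $B,\eta>0$ and $p\ge2$. For deterministic kernels $H_1,\dots,H_M$ bounded by $B$, and $\GG\in\{\GG_Y,\GG_1\}$,
\[
 \EE\max_k\bigl(\GG(H_k)-\eta\norm{H_k}^2\bigr)_+\lesssim\frac1n+\frac{(Mnm)^{2/p}}{nm}.
\]
\end{lemma}

\begin{proof}
As before it suffices to treat $\GG_Y$, without assuming $X$ centred. Its conditional mean given the fields is $\langle H,\Xi\rangle$, where $\Xi$ is the centred average of the kernels $(X_if)\otimes(X_if)$. We have $\EE\norm\Xi^2\lesssim1/n$, so half of the penalty bounds this part by $O(1/n)$, uniformly in $H$.

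Let $U(H)=\GG_Y(H)-\langle H,\Xi\rangle$. Following Hoeffding \cite{Hoe}, write $U(H)$ as an average over permutations of statistics that use $\ell=\lfloor m/2\rfloor$ disjoint pairs per subject. Given the fields, each such statistic is a mean of $n\ell$ independent centred variables. These have bounded unconditional $p$th moments. Their conditional variances are at most
\[
 f_1^2\iint(X_i(s)^2+\sigma^2)(X_i(t)^2+\sigma^2)H(s,t)^2\,ds\,dt,
\]
whose $L^{p/2}(\PP)$ norm is $O(\norm H^2)$ by Minkowski's inequality. The scalar Rosenthal inequality, applied conditionally, gives
\[
 \norm{U(H)}_{L^p(\PP)}\lesssim(nm)^{-1/2}(\norm H+b),\qquad b=(nm)^{1/p-1/2}.
\]
Thus $\zeta=\max_k|U(H_k)|/(\norm{H_k}+b)$ satisfies $\EE\zeta^2\lesssim M^{2/p}/(nm)$. Finally $|U(H_k)|-\frac\eta2\norm{H_k}^2\lesssim\zeta^2+b^2$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Fix $G$. Let $K=K_G$, computed for the size of the first half, and let $\beta'$ be the largest grid point not above $\beta$. For kernels of degree at most $K$,
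\[
 \norm F_{(\beta')}\le\norm F_{(\beta)}\le K^{\beta-\beta'}\norm F_{(\beta')}\le e^{1+1/(2\beta_0)}\norm F_{(\beta')}.
\]
So Theorem~\ref{thm:upper} applies to $\mathcal F=\cK_G^{\beta'}(K,9^dR)$. The corresponding candidate $F^*$ has risk $O(\rho_G+A_G)$.

Condition on the first half and apply Lemma~\ref{lem:basic} to $\widetilde C$ and $F^*$. Then apply Lemma~\ref{lem:finite} to the kernels $F-F^*$ and $(F^*)^2-F^2$, with $F$ running over the candidates. This gives
\[
 \EE\norm{\widetilde C-C}^2\lesssim\rho_G+A_G+(Mnm)^{2/p}/(nm).
\]
Since $M$ is polynomial in $n$, \eqref{eq:slack} shows that the last term is $O(n^{-1}+\rst)=O(\rho_G)$ for a large fixed $p$. The constants do not depend on $G$, and $\rho_G\asymp\cR_G$.
\end{proof}

\begin{remark}[Comparison]
The hold-out rule of \cite[\S8]{N1} selects among smoothers within a nested family of cyclic groups that preserve the design. Over the whole family its bound carries a factor $\sqrt{\log\log n}$, while on part of the range it has leading constant one. Theorem~\ref{thm:adapt} competes with the minimax risk and has no growing factor. We do not claim leading constant one.
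\end{remark}

\section{Linear smoothing does not reach the floor}\label{sec:linear}

Call an estimator \emph{linear} if it has the form $\sum_i\sum_{a<b}Y_{ia}Y_{ib}\,\Psi_{iab}$, where the kernels $\Psi_{iab}$ depend only on counts and locations. This includes group-averaged local polynomial smoothers of the raw products, at any deterministic bandwidth.

\begin{proposition}[Lower bound for linear estimators]
On the circle, the worst-case risk of every linear estimator over the invariant class is at least a constant times \eqref{eq:old}.
\end{proposition}

\begin{proof}
Let $\varrho$ be this risk. Use Gaussian errors and a fixed design density. Given fields and design, the products $\varepsilon_{ia}\varepsilon_{ib}$ are orthogonal to each other and to all terms of lower degree in the errors. Hence $\varrho\ge\sigma^4\,\EE\sum\norm{\Psi_{iab}}^2$.

Fix an integer $K\ge1$. For $1\le j\le k\le K$ with $k-j\in\Lambda$, let $\phi_{jk}$ be the $L^2$ normalisation of $\cos2\pi(js-kt)+\cos2\pi(ks-jt)$. These kernels are orthonormal and bounded by $2$, and there are $D\ge\max\{K,K^2/(2q)\}$ of them. For small $\delta$, the two covariances
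\[
 \delta K^{-\beta}\operatorname{Re}\bigl[(e_j\pm e_k)(s)\overline{(e_j\pm e_k)(t)}\bigr]
\]
are admissible and differ by $c\,\phi_{jk}$ with $c\ge2\delta K^{-\beta}$.

Put $\mathcal AF=\sum F(T_{ia},T_{ib})\Psi_{iab}$, so that $\mathcal AC$ is the conditional mean of the estimator. Subtracting the two conditional biases gives $\EE\norm{\mathcal A\phi_{jk}-\phi_{jk}}^2\le\varrho K^{2\beta}/\delta^2$. If $\varrho\le\delta^2K^{-2\beta}/4$, the Cauchy--Schwarz inequality yields
\[
 \tfrac14\le\bigl(\EE\langle\mathcal A\phi_{jk},\phi_{jk}\rangle\bigr)^2
 \le4n\,\EE N_1^2\cdot\EE\sum_{i,\,a<b}\langle\Psi_{iab},\phi_{jk}\rangle^2 .
\]
Summing over $(j,k)$ and using Bessel's inequality gives $D\lesssim nm^2\varrho$. In all cases, therefore,
\[
 \varrho\gtrsim\min\{K^{-2\beta},(K+K^2/q)/(nm^2)\}.
\]
Take $K=\lceil(nm^2)^{1/(2\beta+1)}\rceil$ and, for finite $q$, also $K=\lceil(nm^2q)^{1/(2\beta+2)}\rceil$. The term $1/n$ comes from Theorem~\ref{thm:main}.
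\end{proof}

\section{Discussion}\label{sec:disc}

The square-root law and the floor $n^{1/(4\beta)}$ of \cite{N1} cannot be improved by linear smoothing. Once positivity is used, the threshold has the three branches of \eqref{eq:threshold} and the floor is $n^{1/(4\beta+2)}$. The gap left in \cite{N1} thus closes from both sides: the upper bound comes down, and the lower bound gains two terms that depend on the group.

Three questions remain. The first concerns integer $\beta$ in dimension $d\ge2$, where our theorem is stated for the Zygmund ball. At the critical codimension the power of the logarithm could be different on the smaller classical H\"older ball. The second is adaptation to the radius $R$, which our procedure takes as known. The third is the case of non-abelian groups on manifolds, where multiplicities of representations would have to replace the lattice count $\nu$.

\appendix
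\section{Two deterministic lemmas}

\begin{lemma}[Positive kernels]\label{lem:kernel}
Let $K\ge2$ be dyadic.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under \textup{(A1)} there is $F^*\in\cK_G^\beta(K,9^dR)$ with $\norm{F^*-\Pi_GC}_\infty\lesssim K^{-\beta}$.
\item If $F\in\cK_G^\beta(K,B)$, then $\norm{F_{[J,L]}}_{S_1}\lesssim B(JL)^{-\beta/2}$ for all dyadic $J,L$.
\item If $F\in\cK_G^\beta(K,B)$, then $F^2\in\cK_G^\beta(2K,3\cdot2^\beta B^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For dyadic $L$, let $V_L$ be convolution with the de la Vall\'ee Poussin kernel in each of the $2d$ variables. It multiplies $F_{jk}$ by $\chi_j\chi_k$, where $0\le\chi\le1$, $\chi_j=1$ for $|j|\le L$, and $\chi_j=0$ for $|j|\ge2L$. Its norm on $L^\infty$ is at most $9^d$. Hence
\[
 \norm{F-V_LF}_\infty\le(1+9^d)L^{-\beta}\norm F_{(\beta)} .
\]

(i) Take $F^*=\Pi_GV_{K/2}C$. Both operators preserve positive semidefiniteness and do not raise degrees, and $\Pi_G$ contracts $L^\infty$.

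(ii) The diagonal entries of $F$ are nonnegative, so
\[
 \sum_{|j|\ge2L}F_{jj}\le\sum_j(1-\chi_j^2)F_{jj}=\int(F-V_LF)(t,t)\,dt\lesssim BL^{-\beta}.
\]
The full trace is at most $B$. Therefore $\tr F_{[J,J]}\lesssim BJ^{-\beta}$ for every $J$. Factor the coefficient matrix as $ZZ^*$ and let $Z_J$ consist of the rows in $I_J$. Then $\norm{Z_JZ_L^*}_{S_1}\le\norm{Z_J}\norm{Z_L}$, and $\norm{Z_J}^2=\tr F_{[J,J]}$.

(iii) Positivity follows from the Schur product theorem, and invariance and degree are clear. If $P$ is a best approximation of degree at most $L$, then $\norm P_\infty\le2\norm F_\infty$. So $\mathcal E_{2L}(F^2)\le\norm{F^2-P^2}_\infty\le3B^2L^{-\beta}$. Also $\mathcal E_1(F^2)\le\norm{F^2}_\infty\le B^2$.
\end{proof}

\begin{lemma}[Lattices and nets]\label{lem:lattice}
Let $J\ge1$ be an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every coset of $\Lambda$ has at most $2^d\nu(J)$ points in $[-J,J]^d$.
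\item If $\nu(J)>1$, there is $\Gamma_J\subset\Lambda\cap\{3J\le|k|\le6J\}$ with $\nu(J)$ elements and $\Gamma_J\cap(-\Gamma_J)=\emptyset$. In particular $\nu(8J)\ge3\nu(J)$.
\item There is a set $\mathcal N\subset E$ of $O(\nu(J))$ points such that $\norm g_\infty\le2\max_{\mathcal N}|g|$ for every trigonometric polynomial $g$ with frequencies in $\Lambda\cap[-6J,6J]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cover the cube by $2^d$ cubes of side $J$. Two points of a coset in the same small cube differ by an element of $\Lambda\cap[-J,J]^d$.

(ii) A nonzero lattice point of norm at most $J$ has a multiple $k_0$ with $4J\le|k_0|\le5J$. Take $\Gamma_J=k_0+(\Lambda\cap[-J,J]^d)$. The sets $\Gamma_J$, $-\Gamma_J$ and $\Lambda\cap[-J,J]^d$ are disjoint.

(iii) Let $U=\{|t|<1/(48\pi dJ)\}$, and let $\varphi\ge0$ be the product Fej\'er kernel of degree $J$. On $U$ we have $\varphi\ge(J/2)^d$, so $\int_U\varphi\gtrsim1$. The average $\varphi_G$ of $\varphi$ over $G$ has Fourier coefficients in $[0,1]$, supported on $\Lambda\cap[-J,J]^d$. Thus $\varphi_G\le\nu(J)$, and
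\[
 1\lesssim\int_{G+U}\varphi=\int_{G+U}\varphi_G\le\nu(J)\operatorname{vol}(G+U).
\]
Let $\mathcal N$ be a maximal set for which the translates $t+G+U$, $t\in\mathcal N$, are disjoint. It has $O(\nu(J))$ points, and every point of $E$ lies within $1/(24\pi dJ)$ of $\mathcal N+G$. The function $g$ is invariant under $G$. By Bernstein's inequality it is Lipschitz with constant $12\pi dJ\norm g_\infty$. Hence $\norm g_\infty\le\max_{\mathcal N}|g|+\frac12\norm g_\infty$.
\end{proof}

\end{document}
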